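\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ #1}

\begin{document}
\title[A sharp radius and conditional hardness]{Benign cubic forms on the
sphere: a sharp radius and conditional hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

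\begin{abstract}
We consider the minimization of cubic forms on the unit sphere of $\R^n$.
Lasserre proved that every cubic at spectral distance less than $1/\sqrt{90}$
from the height cubic $-x_1|x|^2$ has no spurious local minimum. We first show
that the exact radius is $1/9$, and that up to this radius gradient descent
reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps. Next, we prove a lower
bound at every larger radius. Fix $\varepsilon,\alpha>0$. Suppose that a
polynomial-time algorithm approximates within $n^{-\alpha}$ the minimum of every
rational cubic that lies within $1/9+\varepsilon$ of the height cubic and has
\emph{exactly two critical points}, both nondegenerate. Then every uniquely
solvable search problem in the class CLS can be solved in polynomial time. These
problems include P-matrix linear complementarity, and also a problem that is
hard under cryptographic assumptions. If the algorithm handles all cubics in the
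same ball that pass Lasserre's test for robust benignity, the conclusion holds
with PLS in place of CLS. Without the restriction on the radius, this last
statement extends to every degree $d\ge3$.
\end{abstract}
\maketitle

\section{Introduction}

Computing the minimum $f_\star$ of a cubic form $f$ on the unit sphere
$\Sph^{n-1}$ is NP-hard, and there is no FPTAS unless ${\rm P}={\rm NP}$
\cite{HL}. A natural way around this obstacle is to restrict attention to
\emph{benign} forms, whose local minimizers are all global. For such a form, a
descent method that converges to a local minimizer solves the problem.

Lasserre \cite{Las} recently developed this approach. He proved that an
odd-degree form with a single second-order critical point, at which the Hessian
is positive definite, remains benign under all small perturbations
\cite[Theorem~4.3]{Las}. He also exhibited an explicit ball of such cubics, of
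spectral radius $1/\sqrt{90}$, around the \emph{height cubic} $-x_1|x|^2$
\cite[Corollary~5.2]{Las}. For another family, with only two critical points on
the sphere, he turned convergence of a descent method into a guarantee of global
optimality \cite[Corollary~5.10]{Las}. Two questions arise. How large can the
ball be? And does so simple a landscape make the minimum computable in
polynomial time? We show that the same constant $1/9$ governs both.

Several earlier results bear on the second question. Saddle points can be
escaped efficiently under quantitative curvature assumptions \cite{GHJY}, while
degenerate ones can hide NP-hard problems \cite{AG}. Furman et al.\ \cite{FWBH}
showed that tree tensor networks have no spurious minimum-norm local minima and
yet contain targets that gradient descent cannot learn efficiently. They point
to degenerate saddles as the cause. Ahmadi and Hall \cite{AH} proved that
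critical points on $\R^n$ are hard to approximate, even under promises such as
uniqueness. For instance, their Proposition~14 concerns a quartic times an
exponential, all of whose critical points are global minimizers.

On compact domains, Hub\'a\v cek and Yogev \cite{HY} obtained cryptographic
lower bounds for local optimization of functions given by circuits. Fearnley et
al.\ \cite{QP} proved that finding a KKT point of a quadratic program on a box
is complete for the class ${\rm CLS}={\rm PPAD}\cap{\rm PLS}$ \cite{CLS}. The
latter theorem is one of our tools. It concerns exact or exponentially accurate
solutions, and places no bound on the number of KKT points.

In the hard instances of Theorem~\ref{thm:hard}(i) below, the objective is an
explicit cubic form and there is no saddle point at all. Moreover, it is already
hard to find the optimal \emph{value} to inverse-polynomial accuracy. We are not
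aware of an earlier lower bound for this class.

\subsection{Contribution}
\begin{enumerate}
\item For odd $d\ge3$, the largest open spectral ball of benign forms around
$-x_1|x|^{d-1}$ has radius exactly $1/d^2$. On the closed ball, gradient descent
reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps, whatever the dimension
(Theorem~\ref{thm:radius}).
\item Fix $\varepsilon,\alpha>0$, and consider cubics within $1/9+\varepsilon$
of the height cubic that have exactly two critical points, both nondegenerate.
Approximating their minimum within $n^{-\alpha}$ is at least as hard as every
uniquely solvable problem in CLS (Theorem~\ref{thm:hard}(i)). This is our main
result. In tensor language, unless all these problems are easy, there is no
FPTAS for the spectral norm of symmetric $3$-tensors having a single real
eigenline.
\item For the cubics in the same ball that pass the test of \cite{Las}, the
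approximation problem is at least as hard as every uniquely solvable problem in
PLS (Theorem~\ref{thm:hard}(ii)). Without the restriction on the radius, this
holds for quartics and in every higher degree (Corollary~\ref{cor:degrees}).
\end{enumerate}

\section{Landscapes and uniquely solvable problems}

Throughout, $n\ge2$, and $|\cdot|$ is the Euclidean norm or the associated
operator norm. For a form $q$, put $\|q\|:=\max_{\Sph^{n-1}}|q|$, and let
$\|q\|_F$ be the Frobenius norm of its symmetric tensor. By Banach's theorem
\cite{Ban}, $\|q\|$ equals the maximum of the associated symmetric multilinear
form on unit vectors, that is, its spectral norm.

Critical points of a form are those of its restriction to the sphere. The
spherical gradient and Hessian are denoted by $\nabla_S$ and $\nabla_S^2$. A
\emph{SONC point} is a critical point at which $\nabla^2_Sf\succeq0$.

\begin{definition}[Two classes of benign forms]
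A form of odd degree is \emph{two-critical} if it has exactly two critical
points and both are nondegenerate. A form is \emph{certified} if it has a single
SONC point (a single antipodal pair, when the degree is even), at which
$\nabla_S^2f\succ0$.
\end{definition}

The second condition is the test of \cite[\S4.3]{Las}. Two-critical forms are
certified, and certified forms are benign.

\begin{lemma}[A joint bound on two derivatives]\label{lem:bern}
For a form $q$ of degree $d\ge2$ and every $x\in\Sph^{n-1}$,
\[
 |\nabla_Sq(x)|\le d\,\|q\|,\qquad
 |\nabla_Sq(x)|^2+|\nabla_S^2q(x)|^2\le d^4\|q\|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|q\|=1$ and put $s=|q(x)|$. On a great circle, $q$ is a real
trigonometric polynomial $T$ of degree at most $d$. The Bernstein--Szeg\H o
inequality $T'^2+d^2T^2\le d^2\max T^2$ \cite[\S5.1]{BE} yields
$|\nabla_Sq|^2\le d^2(1-s^2)$. By Banach's theorem, $|\nabla^2q(x)|\le d(d-1)$.
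Since $\nabla^2_Sq$ is the restriction of $\nabla^2q-d\,q\,I$ to $x^\perp$, we
get $|\nabla_S^2q|\le d(d-1+s)$. Finally,
$1-s^2+(d-1+s)^2=1+(d-1)^2+2(d-1)s\le d^2$.
\end{proof}

\begin{definition}[Uniquely solvable problems]
Such a problem consists of a set of instances and a polynomial-time verifier.
For each instance $I$, the verifier accepts exactly one string $\mathsf s(I)$ of
a prescribed polynomial length. Membership in the set of instances is a promise
and need not be decidable. The problem is \emph{in CLS} (respectively \emph{in
PLS}) if one can map $I$ to an instance of a CLS (respectively PLS) problem, and
map every solution of that instance back to $\mathsf s(I)$, both in polynomial
time.
\end{definition}

Examples in CLS are the P-matrix linear complementarity problem, the fixed point
of a piecewise-linear contraction, and the sink of a unique sink orientation
\cite{UEOPL}. Simple stochastic, mean-payoff and parity games reduce to the
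first of these. Another example is Sink-of-Verifiable-Line, which has no
polynomial-time algorithm under suitable assumptions on indistinguishability
obfuscation and one-way functions \cite{BPR,HY}.

We use two completeness theorems.
\begin{itemize}
\item[(F1)] Computing an exact KKT point of a rational quadratic polynomial on
$[0,1]^N$, or equivalently on $[-1,1]^N$, is CLS-complete \cite{QP}.
\item[(F2)] In a graph with integer weights, computing a cut whose weight cannot
be increased by moving one vertex is PLS-complete \cite{SY}.
\end{itemize}

\section{The exact radius of the height ball}

\begin{theorem}[Sharp radius]\label{thm:radius}
Let $d\ge3$ be odd, let $q$ be a form of degree $d$, and let
$f=-x_1|x|^{d-1}+q$.
\begin{enumerate}
\item[(i)] If $\|q\|<d^{-2}$, then $f$ is two-critical.
\item[(ii)] If $\|q\|\le d^{-2}$ and $0<\epsilon<1$, then $O(\epsilon^{-2})$
gradient steps produce a point with $f\le f_\star+\epsilon$. The implied
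constant is absolute.
\item[(iii)] For every $n\ge2$ and $\beta\in(d^{-2},1)$, there is $q$ with
$\|q\|=\beta$ such that $f$ is not benign.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that $\|q\|\le(1-\epsilon)d^{-2}$. On the sphere, $-x_1$ has a
gradient of norm $(1-x_1^2)^{1/2}$ and Hessian $x_1I$. Let
\[
 \mathcal N:=\{x\in\Sph^{n-1}:\ x_1\ge0,\ |\nabla_Sf(x)|\le\epsilon/2\}.
\]
On $\mathcal N$ we have $(1-x_1^2)^{1/2}\le|\nabla_Sq|+\epsilon/2$. If also
$x_1\le|\nabla^2_Sq|+\epsilon/2$, then Lemma~\ref{lem:bern} and the triangle
inequality in $\R^2$ give $1\le1-\epsilon+\epsilon/\sqrt2$, which is false.
Therefore
\begin{equation}\label{eq:convex}
 x_1>\epsilon/2\quad\text{and}\quad\nabla_S^2f\succeq(\epsilon/2)I
 \qquad\text{on }\mathcal N.
\end{equation}

On the equator, the derivative of $f$ in the direction $e_1$ is at most
$-1+1/d<0$. So the descending gradient flow preserves the hemisphere
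$\{x_1>0\}$. By \eqref{eq:convex}, this hemisphere is a disjoint union of open
basins of nondegenerate minimizers. It is connected, so there is only one basin.
Oddness gives (i).

By \eqref{eq:convex}, a trajectory starting at $x\in\mathcal N$ stays in
$\mathcal N$, and $|\nabla_Sf|^2$ decays along it at exponential rate at least
$\epsilon$. Integrating, we get
$f(x)-f_\star\le|\nabla_Sf(x)|^2/\epsilon\le\epsilon/4$. Since
$|\nabla_S^2f|\le2$, a geodesic gradient step with step size $1/2$ lowers $f$ by
at least $|\nabla_Sf|^2/4$. Thus $O(\epsilon^{-2})$ steps reach
$\mathcal N\cup-\mathcal N$, and a change of sign gives a point of $\mathcal N$.
For (ii), apply this with $(1-\epsilon)q$ in place of $q$. This changes all
values by at most $\epsilon/9$.

For (iii), let $q$ be the form equal to $\beta T_d(x_1)$ on the sphere, where
$T_d$ is the Chebyshev polynomial. Since $T_d'(-1)=d^2$, the point $-e_1$ is a
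strict local minimizer. Its value $1-\beta$ exceeds $f(e_1)=\beta-1$.
\end{proof}

For $d=3$, the example in (iii) belongs to the axial family of
\cite[Theorem~5.5]{Las}.

\section{Hard cubic forms with two critical points}

\begin{theorem}[Hardness beyond the radius $1/9$]\label{thm:hard}
Fix $\varepsilon,\alpha>0$. Consider the following task: given a rational cubic
form $f=-x_1|x|^2+q$ in $n$ variables with $\|q\|\le1/9+\varepsilon$, output a
number within $n^{-\alpha}$ of $f_\star$.
\begin{enumerate}
\item[(i)] If a polynomial-time algorithm does this for all two-critical $f$,
then every uniquely solvable problem in CLS can be solved in polynomial time.
\item[(ii)] If a polynomial-time algorithm does this for all certified $f$, then
every uniquely solvable problem in PLS can be solved in polynomial time.
\end{enumerate}
\end{theorem}

The construction has three parts. A quartic form that verifies the solution
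creates a valley in a hidden direction, leading to a well of inverse-polynomial
depth. At the entrance of the valley there is a degenerate critical point. We
remove it by an exponentially small perturbation whose own variables encode a
local search. If these variables are not stationary, the gradient is nonzero. If
they are, they display the solution and push the other variables into the
valley. Finally, we transfer this landscape to a cubic form on the sphere.

\subsection{Two constructions}

The first proposition provides the local search.

\begin{proposition}[Encoding]\label{prop:encode}
Fix a uniquely solvable problem in CLS or PLS. Let $I$ be an instance, and let
$b\in\{0,1\}^m$ be computed from $\mathsf s(I)$ by a given circuit. Let
$\delta\in(0,1)$ be rational and let $k_0\ge1$. In time polynomial in the input
size, $1/\delta$ and $k_0$, one can compute a rational quartic polynomial $U(z)$
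in at least $k_0$ variables, and rationals $0<\mu<1<R$, with the following
properties. Write $\hat z=(z_1,\dots,z_m)$.
\begin{itemize}
\item[(U1)] If $|z|\ge R$, then $\langle z,\nabla U(z)\rangle\ge\mu|z|^4$.
\item[(U2)] If $|z|\le R$ and $|\nabla U(z)|\le\mu$, and if in the PLS case also
$\nabla^2U(z)\succeq-\mu I$, then $|\hat z-b|\le\delta$.
\end{itemize}
\end{proposition}

The second one realizes every suitably small quartic polynomial inside a cubic
form, without creating any other critical point on the sphere.

\begin{proposition}[Lifting]\label{prop:lift}
For every $\varepsilon>0$ there are constants $r,c_0,c_2,C_0>0$ and $c_1\in\R$,
with $c_0<1$ rational and $c_1,c_2$ algebraic, such that the following holds for
all $k\ge2$. Let $\eta,\theta\in(0,c_0]$ be rational. Let $P$ be a rational
polynomial of degree at most $4$ on $\R^k$ whose homogeneous parts satisfy
\begin{equation}\label{eq:small}
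 \|P_j\|_F\le c_0\,\eta^{4-j},\qquad 0\le j\le4 .
\end{equation}
One can compute in polynomial time a rational cubic form $f=-x_1|x|^2+q$ in
$n=k^2+k+2$ variables, with $\|q\|\le1/9+\varepsilon$, for which there are a
smooth function $F$ on $\{|y|<r\}$ and an injection $y\mapsto x(y)$ of this ball
into $\{x\in\Sph^{n-1}:x_1>0\}$ such that:
\begin{enumerate}
\item[(a)] The critical points of $f$ are the points $\pm x(y)$ with
$\nabla F(y)=0$. At such a point, $f(x(y))=c_1+c_2F(y)$, and
$\nabla_S^2f(x(y))$ is congruent to $\nabla^2F(y)\oplus I_{k^2+1}$.
\item[(b)] $F(y)=P(y)-\theta y_1^5+|y|^6+\cR(y)$ where, with
$\sigma:=\eta+|y|$,
\begin{equation}\label{eq:rem}
 |\nabla^j\cR(y)|\le\min\{10^{-3},\,C_0(\theta+\sigma)^2\}\,\sigma^{6-j},
 \qquad j=0,1,2 .
\end{equation}
\end{enumerate}
\end{proposition}

The proofs are in \S\ref{app:encode} and \S\ref{app:lift}.

\subsection{The verifying quartic}

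Fix $\varepsilon$ and an instance $I$. Write the verifier for $I$ as a circuit
of NAND gates with $m\ge2$ wires, inputs included. Let $b\in\{0,1\}^m$ be the
values of the wires on the input $\mathsf s(I)$. It is the only consistent
assignment with output $1$.

In the rest of this section, $A\lesssim B$ means $A\le m^CB$ with $C$ depending
only on $\varepsilon$. For a symmetric matrix, $\gtrsim$ refers to its smallest
eigenvalue.

For $Y=(\tau,p)\in\R\times\R^m$, consider the quadratic forms
\begin{equation}\label{eq:gates}
 p_i(p_i-\tau),\qquad \tau p_l+p_ip_j-\tau^2,\qquad \tau(p_o-\tau).
\end{equation}
There is one of the first type for each wire, and one of the second type for
each gate $p_l={\rm NAND}(p_i,p_j)$. The output wire is $p_o$. Let $V(Y)$ be
$c_0/(24m)$ times the sum of their squares, so that $\|V\|_F\le c_0/2$. Put
\[
 \beta:=1+|b|^2,\qquad e:=(1,b)/\sqrt\beta,\qquad
 Y=\rho e+u\quad\text{with }u\perp e .
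\]

\begin{lemma}[Geometry of the valley]\label{lem:valley}
One has
\begin{equation}\label{eq:expand}
 V(Y)=\rho^2V_2(u)+\rho V_3(u)+V_4(u),\qquad V_2(u)\gtrsim|u|^2,
\end{equation}
where $V_j$ is a form of degree $j$ with $\|V_j\|\le6$. Moreover, for every
$\lambda\ge0$, the function $\Omega(Y):=V(Y)+\lambda^2|p-\tau b|^2$ satisfies
\begin{equation}\label{eq:valley}
 |\nabla\Omega(Y)|\gtrsim(|Y|^2+\lambda^2)\,|u|,\qquad
 |\langle e,\nabla\Omega(Y)\rangle|\lesssim|Y|\,|u|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Note that $|p-\tau b|\ge|u|$. We first prove that
\begin{equation}\label{eq:error}
 V(Y)\ge\nu|Y|^2|u|^2\quad\text{for some }\nu\gtrsim1 .
\end{equation}
Let $|Y|=1$. The bound is clear if one of the forms \eqref{eq:gates} exceeds
$\epsilon:=1/(600m)$ in absolute value. Otherwise, each $p_i$ is within
$\sqrt\epsilon$ of $0$ or $\tau$. Then $1\le(2m+1)\tau^2+2m\epsilon$, so
$\tau^2\ge1/(6m)$. Hence $p/\tau$ is coordinatewise within $1/10$ of a Boolean
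vector $b'$. At $(1,b')$ the forms \eqref{eq:gates} take integer values of
modulus less than $1$, so they vanish and $b'=b$. Consequently
$|p_i(p_i-\tau)|\ge0.9\,|\tau|\,|p_i-\tau b_i|$ for all $i$, and
\eqref{eq:error} follows.

Since $V$ is nonnegative and vanishes on $\R e$, \eqref{eq:error} gives
\eqref{eq:expand}. The term $|p-\tau b|^2$ is a quadratic form in $u$ alone, so
the second inequality in \eqref{eq:valley} follows as well. For the first one,
put $\Sigma=|Y|^2+\lambda^2$. If $|u|\le\nu|Y|/12$, then
\[
 \langle u,\nabla\Omega\rangle=2\Omega+\rho V_3(u)+2V_4(u)\ge\nu\Sigma|u|^2 .
\]
Here we used $|V_3(u)|\le4|u|^3$, $|V_4(u)|\le|u|^4$ and $\nu\le1$. If
$|u|>\nu|Y|/12$, then
$\langle Y,\nabla\Omega\rangle\ge2\Omega\ge2\nu\Sigma|u|^2
\gtrsim\Sigma|u||Y|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Let $\theta=m^{-C'}$, where $C'$ is a sufficiently large integer depending only
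on $\varepsilon$. The exponents hidden in $\lesssim$ will not depend on $C'$.
Apply Proposition~\ref{prop:encode} with $\delta=\theta^2$ and
$k_0\ge\theta^{-7/\alpha}$ to obtain $U,\mu,R$.

The last parameter is a rational $h>0$. We write $o(1)$ for quantities bounded
by $h$ times a number of polynomial bit length that is independent of $h$. Thus
an $h$ of polynomial bit length makes all of them as small as required below.
Put
\[
 \eta:=h^2,\qquad\lambda:=h^3,\qquad
 Q(Y,c):=|p|^2-2\tau\langle c,p\rangle+\tau^2\sum_{i=1}^mc_i .
\]
As $b$ is Boolean, $Q(Y,b)=|p-\tau b|^2$. For $y=(Y,z)$, so that $y_1=\tau$,
define
\begin{equation}\label{eq:P}
 P(y):=V(Y)+\lambda^2Q(Y,\hat z/\eta)-\theta(\lambda\tau^3+\lambda^3\tau)
 +h\eta^4U(z/\eta).
\end{equation}
This polynomial is computed without knowing $b$. The degree-$j$ part of $P-V$
has norm $o(1)\,\eta^{4-j}$, so \eqref{eq:small} holds. Let $f$ and $F$ be given
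by Proposition~\ref{prop:lift}.

Call $y$ \emph{admissible} if $\nabla F(y)=0$ and, in the PLS case, also
$\nabla^2F(y)\succeq0$. By Proposition~\ref{prop:lift}(a) and oddness, a point
$-x(y)$ is never a SONC point. So a global minimizer of $f$ provides an
admissible point. We show in five steps that there is only one. Let $y=(Y,z)$ be
admissible, and put $\Sigma:=|Y|^2+\lambda^2$.

\step{Step 1: $|y|\le\theta$.}
Otherwise $\sigma\le2|y|$. Using $V\ge0$ and \eqref{eq:rem}, we would get
\[
 \langle y,\nabla F\rangle\ge-5\theta|y|^5+6|y|^6-0.032\,|y|^6-o(1)
 \ge0.9\,\theta^6-o(1)>0 .
\]

\step{Step 2: $|z|\le\max\{|Y|,R\eta\}$.}
Otherwise $\sigma\le3|z|$, and (U1) and \eqref{eq:rem} give
\[
 \langle z,\nabla_zF\rangle\ge h\mu|z|^4-(2+\sqrt m)\,h^4|z|^3
 +6|z|^6-0.243\,|z|^6 .
\]
This is positive, because $|z|\ge h^2$ implies $h\mu|z|^4\ge h^3\mu|z|^3$.

\step{Step 3: the variables $z$ display the solution when it matters.}
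We claim that
\begin{equation}\label{eq:display}
 \lambda^2|Y|\,|\hat z/\eta-b|\lesssim\theta^2\lambda\Sigma .
\end{equation}
If $|Y|>R\eta$, Step 2 gives $|\hat z/\eta-b|\lesssim|Y|/\eta$. The left side is
then $\lesssim h\lambda|Y|^2$, which suffices.

If $|Y|\le R\eta$, then $|z|\le R\eta$, and the equation $\nabla_zF=0$ gives
\[
 h^7|\nabla U(z/\eta)|\lesssim h^4(R\eta)^2+(R\eta)^5=R^2h^8+R^5h^{10}.
\]
So $|\nabla U(z/\eta)|=o(1)$. In the PLS case we also use that $Q$ is affine in
its second argument. The block $\nabla_z^2F\succeq0$ therefore differs from
$h^5\nabla^2U(z/\eta)$ by a matrix of norm $\lesssim R^4h^8$, whence
$\nabla^2U(z/\eta)\succeq-o(1)I$. In both cases (U2) gives
$|\hat z/\eta-b|\le\theta^2$. As $\lambda|Y|\le\Sigma$, the claim follows.

\step{Step 4: $|Y|\gtrsim\theta$.}
With $\Omega$ as in Lemma~\ref{lem:valley}, the equation $\nabla_YF=0$ reads
\begin{equation}\label{eq:force}
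 \nabla\Omega(Y)=W\,(1,0,\dots,0)+E,\qquad
 W:=\theta(5\tau^4+3\lambda\tau^2+\lambda^3).
\end{equation}
The vector $E$ collects the gradients of $|y|^6$, of $\cR$, and of
$\lambda^2[Q(Y,\hat z/\eta)-Q(Y,b)]$. By Step 2,
$\sigma^5\lesssim|Y|^5+R^5h^{10}$, and $R^5h^{10}\le\theta^2\lambda^3$. Together
with \eqref{eq:display}, this yields
\[
 |E|\lesssim|Y|^5+\theta^2A,\qquad\text{where }A:=\Sigma^2+\lambda\Sigma .
\]
By Step 1, $|\nabla\Omega|\lesssim\theta A$. The first inequality in
\eqref{eq:valley} then gives
\begin{equation}\label{eq:u}
 |u|\lesssim\theta A/\Sigma\le2\theta\,\Sigma^{1/2}.
\end{equation}
Since $|Y|\lesssim|\tau|+|u|$ and $\theta$ is small, \eqref{eq:u} implies
$\Sigma\lesssim\tau^2+\lambda^2$. Hence $W\gtrsim\theta A$. On the other hand,
\eqref{eq:u} and the second inequality in \eqref{eq:valley} give
\[
 |\langle e,\nabla\Omega\rangle|\lesssim
 \Sigma^{1/2}\cdot\theta\Sigma^{1/2}\cdot\theta A/\Sigma=\theta^2A .
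\]
Take the inner product of \eqref{eq:force} with $e$, whose first coordinate is
$\beta^{-1/2}\gtrsim1$. We obtain $\theta A\lesssim\theta^2A+|Y|^5$, and so
$\theta A\lesssim|Y|^5$. As $A>|Y|^4$, it follows that $Y\ne0$ and
$|Y|\gtrsim\theta$.

\step{Step 5: the well contains a single critical point.}
Rescale by $\theta$, keeping the names of the variables. By \eqref{eq:rem} and
\eqref{eq:P}, on $\{|y|\le2\}$,
\[
 \bar F(y):=\theta^{-6}F(\theta y)=\theta^{-2}V(Y)+|y|^6-\tau^5+\bar\cR(y),
 \qquad\|\bar\cR\|_{C^2}\lesssim\theta^2 .
\]
A rescaled admissible point satisfies $|y|\le1$ and $|Y|\gtrsim1$. Stationarity
gives $|\nabla V|\lesssim\theta^2$. So \eqref{eq:valley}, used with $\lambda=0$,
yields $|u|\lesssim\theta^2$ and
$\theta^{-2}|\langle e,\nabla V\rangle|\lesssim\theta^2$. Consequently
$|\rho|\gtrsim1$ and $|\nabla\Gamma(\rho,z)|\lesssim\theta^2$, where
\[
 \Gamma(\rho,z):=(\rho^2+|z|^2)^3-\beta^{-5/2}\rho^5 .
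\]
The $z$-derivative of $\Gamma$ gives $|z|\lesssim\theta^2$. Its
$\rho$-derivative then gives $|\rho-\rho_\star|\lesssim\theta^2$, with
$\rho_\star:=\frac56\beta^{-5/2}$. Thus all rescaled admissible points lie in
one ball of radius $\lesssim\theta^2$ around $(\rho_\star e,0)$.

On this ball, split $\nabla^2\bar F$ into blocks corresponding to $u$ and to
$(\rho,z)$. By \eqref{eq:expand}, the first diagonal block is
$\gtrsim\theta^{-2}$, and the off-diagonal block has norm $\lesssim1$. The
second diagonal block differs from
$\nabla^2\Gamma(\rho_\star,0)=6\rho_\star^4I$ by $\lesssim\theta^2$. Taking a
Schur complement shows that $\nabla^2\bar F\succ0$ on the ball.

So there is exactly one admissible point, and it is a nondegenerate local
minimizer of $F$. By Proposition~\ref{prop:lift}(a), $f$ is two-critical in the
CLS case and certified in the PLS case.

\step{Reading off the solution.}
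Since $\Gamma(\rho_\star,0)=-5^56^{-6}\beta^{-15}$, Step 5 gives
\[
 \bigl|f_\star-c_1+c_2\,5^56^{-6}\,\theta^6\beta^{-15}\bigr|\lesssim\theta^8 .
\]
The numbers $\beta^{-15}$, for $\beta\in\{1,\dots,m+1\}$, are separated by gaps
$\gtrsim1$. Also $n^{-\alpha}\le k_0^{-\alpha}\le\theta^7$. An approximation of
$f_\star$ within $n^{-\alpha}$ therefore determines $\beta$.

Now repeat the construction after adding to the verifier one unused gate that
negates the $i$th input. This increases $\beta$ by $1-\mathsf s(I)_i$. Doing so
for each $i$ reveals $\mathsf s(I)$. \qed

\begin{remark}[An obstacle to NP-hardness]
Let $f$ be two-critical and let $c<0$. Then $f_\star>c$ if and only if $f$ has a
critical value in $(c,0)$. So both $f_\star\le c$ and its negation are
existential sentences over the reals. A many-one NP-hardness proof for deciding
$f_\star\le c$ on this class would therefore put coNP inside the existential
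theory of the reals.
\end{remark}

\section{Quartic forms and higher degrees}

\begin{corollary}[All degrees]\label{cor:degrees}
Fix $d\ge3$ and $\alpha>0$. Suppose that a polynomial-time algorithm
approximates $f_\star$ within $n^{-\alpha}$ for all certified rational forms $f$
of degree $d$ with $\|f\|\le2$. Then every uniquely solvable problem in PLS can
be solved in polynomial time. For odd $d$, the same holds with ``two-critical''
and CLS in place of ``certified'' and PLS.
\end{corollary}

Multiplication by $|x|^2$ does not change a form on the sphere. So the odd case
follows from Theorem~\ref{thm:hard}, and the even case reduces to $d=4$. That
case is proved in \S\ref{app:quartic}.

\section{Conclusion}

The height ball of \cite{Las} can be enlarged from radius $1/\sqrt{90}$ to $1/9$
and no further. Up to that radius, the minimum can be approximated efficiently.
At any larger radius, knowing that the cubic has only two critical points does
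not give an FPTAS, unless all uniquely solvable problems in CLS are easy. Under
this assumption, a general efficiency guarantee for benign forms needs more than
the number and type of their critical points.

Our instances have some exponentially small coefficients, of polynomial bit
length. They say nothing against guarantees that assume inverse-polynomial
gradient and curvature margins. We also leave open whether the minimum of a
two-critical cubic with $\|f\|\le2$ is hard to approximate within a fixed
constant.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:encode}}\label{app:encode}

Steps 1 and 2 use standard devices: geometrically decreasing weights \cite{Kre},
clipped linear gates \cite{QP}, and averaging over thresholds \cite{DGP}. Each
parameter below is chosen in terms of the previous ones and has polynomial bit
length.

Call $x\in[-1,1]^N$ an \emph{$\epsilon$-KKT point} of a quadratic polynomial $g$
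if, for all $i$ and both signs,
\[
 \pm x_i<1-\epsilon\quad\Longrightarrow\quad\pm\partial_ig(x)\ge-\epsilon .
\]
This property persists when $\epsilon$ increases. Put
$A_\epsilon(x):=\{(i,\pm):\pm x_i\ge1-\epsilon\}$.

\step{Step 1: the active set determines $b$.}
In the CLS case, (F1) provides a quadratic $g$ each of whose exact KKT points
yields $b$ in polynomial time. Let $x$ be an $\epsilon$-KKT point and let
$A=A_\epsilon(x)$. Minimize $\epsilon'\ge0$ subject to $x'\in[-1,1]^N$ and
\[
 \pm x'_i\ge1-\epsilon'\ \text{ for }(i,\pm)\in A,\qquad
 \pm\partial_ig(x')\ge-\epsilon'\ \text{ for }(i,\pm)\notin A .
\]
The optimal value of this linear program is at most $\epsilon$, and its bit
length is bounded by a polynomial in the size of $g$. So it is zero whenever
$\epsilon\le\epsilon_0$, for a computable $\epsilon_0>0$. An optimal $x'$ is
then an exact KKT point.

In the PLS case, take the integer weights $c_{ij}$ provided by (F2), and let
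$g=\sum_{i<j}c_{ij}x_ix_j-\frac14|x|^2$. In this case we include in the notion
of an $\epsilon$-KKT point the requirement that $|x_i|\ge1-\epsilon$ for all
$i\le N$. For $\epsilon\le\epsilon_0$ small, the signs $s_i$ of such a point
satisfy $s_i\sum_{j\ne i}c_{ij}s_j<1$. By integrality these sums are
nonpositive, so the signs describe a locally maximal cut.

In both cases, a Boolean circuit of polynomial size maps $A_\epsilon(x)$ to $b$,
for every $\epsilon\le\epsilon_0$ and every $\epsilon$-KKT point $x$.

\step{Step 2: appending the decoder.}
Let $\clip$ be the projection of $\R$ onto $[-1,1]$. Put
$J=\lceil4Nm/\delta\rceil$ and $\epsilon_1=\epsilon_0/J$. For $1\le j\le J$, the
numbers
\[
 \clip\bigl(2(\pm x_i-1+j\epsilon_1)/\epsilon_1\bigr)
\]
encode $A_{j\epsilon_1}(x)$ by values $\pm1$, unless
$|\pm x_i-1+j\epsilon_1|<\epsilon_1/2$ for some $(i,\pm)$. This exception occurs
for at most $2N$ values of $j$.

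For each $j$, feed these numbers to a copy of the circuit of Step 1, with NAND
implemented as $\clip(1-x-x')$. Rescale the outputs to $[0,1]$ and average over
$j$. We obtain a sequence of gates
\[
 x_i=\clip\ell_i(x_1,\dots,x_{i-1}),\qquad N<i\le N',
\]
with each $\ell_i$ affine. If $(x_1,\dots,x_N)$ is an $\epsilon_1$-KKT point,
the vector of the $m$ output gates is within $\delta/2$ of $b$. Unused gates
ensure that $N'\ge k_0$. For small $\omega>0$, put
\[
 g^+(x):=g(x_1,\dots,x_N)+\sum_{i>N}\omega^{i-N}(x_i-\ell_i)^2,
 \qquad\epsilon:=\omega^{N'} .
\]
On the box, for some $K\ge2$ of polynomial bit length independent of $\omega$,
\[
 \partial_ig^+=\partial_ig+O(K\omega)\quad(i\le N),\qquad
 \partial_ig^+=2\omega^{i-N}\bigl(x_i-\ell_i+O(K\omega)\bigr)\quad(i>N).
\]
So at an $\epsilon$-KKT point of $g^+$, the first $N$ coordinates form an
$\epsilon_1$-KKT point of $g$, and $x_i=\clip\ell_i+O(K\omega)$ for $i>N$. (The
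extra requirement of the PLS case still concerns only $i\le N$.) The gates
amplify these errors by at most $K^{O(N')}$. For small $\omega$, the output
coordinates are therefore within $\delta$ of $b$.

\step{Step 3: removing the box.}
Let $D=2^L$. Introduce variables $z_{ij}$ for $i\le N'$ and $0\le j\le L$, with
$z_{i0}=x_i$, ordered so that the $m$ outputs come first. For $j\ge1$ put
$r_{ij}:=z_{ij}-z_{i,j-1}^2$, and define
\[
 U(z):=g^+(x)+\sum_iz_{iL}^2+M\sum_{i,j}r_{ij}^2+\mu'|z|^4 .
\]
We choose, in this order, $D$ large, $M$ large, $\mu'$ small, $R$ large and
$\mu\le\mu'$ small. The quartic part of $U$ is at least $\mu'|z|^4$, so (U1)
holds for large $R$.

Let $z$ satisfy the hypotheses of (U2). Apply the vector field
$\mathcal E=\sum_{i,j}2^jz_{ij}\,\partial/\partial z_{ij}$, for which
$\mathcal Er_{ij}=2^jr_{ij}$ and $\mathcal E|z|^4\ge0$. We get
\[
 1\ge DR\mu\ge\mathcal EU\ge\langle x,\nabla g^+(x)\rangle
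 +2D\sum_iz_{iL}^2+4M\sum_{i,j}r_{ij}^2 .
\]
Put $X=\max\{1,\max_i|x_i|\}$. For some $K'$ depending only on $g^+$, it follows
that
\[
 |z_{iL}|\le X\sqrt{K'/D},\qquad|r_{ij}|\le\vartheta X,\qquad
 \text{where }\vartheta:=\sqrt{K'/M}.
\]
Take $D>4K'$ and $\vartheta\le3^{-L}/2$. If $|x_i|=X$ for some $i$, induction on
$j$ gives $|z_{ij}|\ge X(1-(2^j-1)\vartheta)$. Then $|z_{iL}|\ge X/2$, which is
a contradiction. Thus $x\in(-1,1)^{N'}$ and $|r_{ij}|\le\vartheta$. Another
induction gives $|z_{ij}-x_i^{2^j}|\le3^j\vartheta$.

Now move $x_i$ at unit speed, keeping the other coordinates of $x$ and all the
residuals $r_{i'j}$ fixed. Along this curve, the first two derivatives of
$z_{ij}$ are bounded by $D^{O(1)}$. They differ from those of $x_i^{2^j}$ by at
most $D^{O(1)}\vartheta$. Differentiate $U$ along the curve. For large $M$ and
small $\mu',\mu$, the hypotheses of (U2) give
\begin{equation}\label{eq:barrier}
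 |\partial_ig^++2Dx_i^{2D-1}|\le\epsilon/2,
\end{equation}
and, in the PLS case,
\begin{equation}\label{eq:barrier2}
 \partial_i^2g^++2D(2D-1)x_i^{2D-2}\ge-\epsilon .
\end{equation}
We may assume that $4D^2(1-\epsilon)^{2D-2}\le\epsilon/2$. Then
\eqref{eq:barrier} shows that $\pm x_i<1-\epsilon$ implies
$\pm\partial_ig^+\ge-\epsilon$. In the PLS case,
$\partial_i^2g^+=-\frac12+O(K\omega)$ for $i\le N$, so \eqref{eq:barrier2}
forces $|x_i|\ge1-\epsilon$. In both cases $x$ is an $\epsilon$-KKT point of
$g^+$, and Step 2 gives (U2). \qed

\subsection{Proof of Proposition \ref{prop:lift}}\label{app:lift}

Write $x=(t,s,y,w)\in\R\times\R\times\R^k\times\R^{k\times k}$, with the
Frobenius norm on $w$. We choose small positive rationals $a\le1/2$, then $r$,
then $\kappa\le r$, and we set $c_0=\kappa^3$. From Step 2 on, the constants in
$O(\cdot)$ depend only on $a$. In particular, they do not depend on $k$.

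\step{Step 1: a degenerate cubic with two critical points.}
Let $\ell=at-s$ and
\[
 g_0:=(1+a^2)t^3-3t|x|^2+a\ell^3+\tfrac34t|w|^2 .
\]
Then
\begin{equation}\label{eq:near}
 \tfrac49g_0=-t|x|^2+\tfrac19\bigl(t^3-3t(s^2+|y|^2)\bigr)
 +\tfrac49(a^2t^3+a\ell^3).
\end{equation}
The second term has norm $1/9$, by the triple-angle formula. Fix $a$ so that the
third term has norm at most $\varepsilon/2$.

Put $t_0=(1+a^2)^{-1/2}$ and $x_0=(t_0,at_0,0,0)$. We claim that $\pm x_0$ are
the only critical points of $g_0$. On the sphere,
$g_0=\phi(t,s)+\frac34t|w|^2$ with $\phi=(1+a^2)t^3-3t+a\ell^3$. The Lagrange
equations, with multiplier $\nu$, give
\[
 \nu y=0,\qquad\tfrac32tw=\nu w,\qquad-3a\ell^2=\nu s,\qquad
 3(1+a^2)t^2-3+\tfrac34|w|^2=\nu(t+as).
\]
The last one is the $t$-equation plus $a$ times the $s$-equation.

If $w\ne0$, then $\nu=\frac32t$, and so
\[
 3=(\tfrac32+3a^2)t^2-\tfrac32ats+\tfrac34|w|^2
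 \le\tfrac32+3a^2+\tfrac34a<3 .
\]
Hence $w=0$. If $y\ne0$, then $\nu=0$, $\ell=0$ and $t^2=t_0^2$. This gives
$t^2+s^2=1$, which is again a contradiction. Finally, on the circle $y=w=0$,
\[
 t\phi_s-s\phi_t=-3\ell\,\bigl(a^2t^2+a^3ts+(1-a^2)s^2\bigr),
\]
and the last factor is positive definite. So $\ell=0$, which proves the claim.

\step{Step 2: the perturbation.}
On $\{t>0\}$, pass to the affine chart $x=t\,(1,a-\zeta,y,w)$, reusing the
letters $y$ and $w$. Then $\ell=t\zeta$ and
\[
 t^{-2}=1+a^2+\varrho,\qquad\text{where }
 \varrho:=|y|^2+|w|^2+\zeta^2-2a\zeta .
\]
So $t$ is a function of $\varrho$, and
\begin{equation}\label{eq:chart}
 g_0=\Psi(\varrho)+t^3\bigl(a\zeta^3+\tfrac34|w|^2\bigr),\qquad
 \Psi'(0)=0<\Psi''(0),
\end{equation}
with $\Psi=t^3/t_0^2-3t$.

Let $T$ be the tensor of $P_4$, viewed as a symmetric operator on
$\R^{k\times k}$. Thus $\langle yy^{\mathsf T},T(yy^{\mathsf T})\rangle=P_4(y)$
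and $|T|\le c_0$. Put $v:=w-\kappa yy^{\mathsf T}$, $\gamma:=1/(8a^2)$, and
\[
 H:=\tfrac34\bigl[|v|^2-|w|^2-\kappa^2(|y|^2-2a\zeta)^2\bigr]
 +\gamma\bigl[P(y)-\kappa^{-2}\langle v,Tv\rangle
 -\theta\kappa^{-2}y_1w_{11}^2\bigr].
\]
In each bracket the quartic terms cancel. So $H$ has degree at most $3$ in
$(\zeta,y,w)$, and $t^3H$ is a rational cubic form in $x$. Since
$c_0=\kappa^3$, we have $\|t^3H\|=O(\kappa)$. Define
\[
 g:=g_0+t^3H,\qquad f:=\tfrac49g .
\]
For small $\kappa$, \eqref{eq:near} gives $\|f+t|x|^2\|\le1/9+\varepsilon$.

\step{Step 3: localization.}
Near $x_0$, use the coordinates $(y,\xi)$ with $\xi=(\varrho,v)$. The inverse
change of variables is
\[
 w=v+\kappa yy^{\mathsf T},\qquad
 \zeta=a-\bigl(a^2+\varrho-|y|^2-|w|^2\bigr)^{1/2}.
\]
For small $r$, they are valid on $\cU:=\{|y|<r,\ |\xi|<r\}$. This set contains a
ball around $x_0$ whose radius does not depend on $k$ or $\kappa$.

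The number $|\nabla_Sg_0|$ is a fixed continuous function of the two scalar
coordinates of $x$ and the norms of its two blocks. By Step 1 and compactness,
it is bounded below outside $\cU\cup-\cU$, uniformly in $k$. By
Lemma~\ref{lem:bern}, for small $\kappa$ all critical points of $g$ lie in
$\cU\cup-\cU$.

\step{Step 4: elimination of $\xi$.}
Let $\cF(y,\xi)$ denote $g$ on $\cU$. Its derivatives of order at most $4$ are
$O(1)$. At the origin, the $\xi$-Hessian of $g_0$ is
$\Psi''(0)\oplus\frac32t_0^3I$. So for small $r$ and $\kappa\le r$ we have
$\cF_{\xi\xi}\succeq cI$ on $\cU$, with $c>0$ depending only on $a$.

Using $|y|^2-2a\zeta=\varrho-|w|^2-\zeta^2$, we can write
\begin{multline*}
 \cF=\Psi(\varrho)+t^3\Bigl(a\zeta^3+\tfrac34|v|^2
 -\tfrac34\kappa^2(\varrho-|w|^2-\zeta^2)^2\\
 +\gamma\bigl[P(y)-\kappa^{-2}\langle v,Tv\rangle
 -\theta\kappa^{-2}y_1w_{11}^2\bigr]\Bigr).
\end{multline*}
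At $\xi=0$ we have $t=t_0$, $w=\kappa yy^{\mathsf T}$ and
$\zeta=|y|^2/(2a)+O(|y|^4)$. Therefore
\begin{equation}\label{eq:floor}
 \cF(y,0)=\Psi(0)+\gamma t_0^3\bigl(P(y)-\theta y_1^5+|y|^6+O(|y|^8)\bigr).
\end{equation}
The remainder is an analytic function of $|y|^2$, and its $j$th derivative is
$O(|y|^{8-j})$.

Next, let $G(y):=\cF_\xi(y,0)$ and $\chi:=\theta/\kappa+\sigma$. The $v_{11}$
component of $G$ contains the term $-2\gamma t_0^3(\theta/\kappa)y_1^3$. Every
other term of $G$ is either a multiple of $P$ or vanishes to order four at
$y=0$. By \eqref{eq:small}, $|\nabla^jP|=O(\sigma^{4-j})$. Hence
\[
 |\nabla^jG|=O(\chi\sigma^{3-j}),\qquad j=0,1,2 .
\]
Note that $\sigma\le2r$ and $\chi\le3r$. By strong convexity, for small $r$ the
function $\cF(y,\cdot)$ has exactly one critical point $\xi(y)$ in
$\{|\xi|<r\}$. It depends smoothly on $y$, and $|\xi(y)|=O(\chi\sigma^3)$.

Put $\Delta(y):=\cF(y,\xi(y))-\cF(y,0)$. With $\xi=\xi(y)$, Taylor's formula
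gives
\begin{align*}
 \Delta&=O(|G||\xi|+|\xi|^2)=O(\chi^2\sigma^6),\\
 \nabla\Delta&=\cF_y(y,\xi)-\cF_y(y,0)
 =O(|\nabla G||\xi|+|\xi|^2)=O(\chi^2\sigma^5),\\
 \nabla^2\Delta&=\cF_{yy}(y,\xi)-\cF_{yy}(y,0)
 -(\cF_{y\xi}\cF_{\xi\xi}^{-1}\cF_{\xi y})(y,\xi)\\
 &=O(|\nabla^2G||\xi|+|\nabla G|^2+|\xi|^2)=O(\chi^2\sigma^4).
\end{align*}

Let $x(y)$ be the point with coordinates $(y,\xi(y))$, and define
\[
 F(y):=\bigl(\cF(y,\xi(y))-\Psi(0)\bigr)/(\gamma t_0^3).
\]
Then (a) follows from Step 3 and the Schur complement formula, with
$c_1=\frac49\Psi(0)$ and $c_2=\frac49\gamma t_0^3$. By \eqref{eq:floor}, the
remainder in (b) satisfies $|\nabla^j\cR|=O(\chi^2\sigma^{6-j})$. Since
$\chi\le3r$ and $\chi\le(\theta+\sigma)/\kappa$, \eqref{eq:rem} holds for small
$r$, with $C_0=O(\kappa^{-2})$. \qed

\subsection{Proof of Corollary \ref{cor:degrees} for quartics}
\label{app:quartic}

In \S\ref{app:lift}, take $a=1/2$ and replace $g_0$ and $g$ by
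\[
 g_0:=\Lambda\bigl((1+a^2)t^2-|x|^2\bigr)^2+at\ell^3+\tfrac34t^2|w|^2,
 \qquad g:=g_0+t^4H,
\]
where $\Lambda$ is a large absolute constant. We first show that $\pm x_0$ are
the only SONC points of $g_0$.

Let $x$ be a SONC point, with $t\ge0$ by symmetry. As $\Lambda\to\infty$,
$g_0/\Lambda$ tends to $((1+a^2)t^2-1)^2$ in $C^2$, uniformly in $k$. The
critical points of this limit at $t=0$ and $t=1$ have a direction of negative
curvature. So $t$ is close to $t_0$.

Replace $|x|^2$ by $1$ in the formula for $g_0$, and let $\nu$ be the Lagrange
multiplier. Then
\[
 \nu y=0,\qquad\tfrac32t^2w=\nu w,\qquad-3at\ell^2=\nu s .
\]
The second-order condition, in a direction of the $y$-block orthogonal to $y$,
gives $\nu\le0$. Hence $w=0$. If $\nu=0$, then $\ell=0$ and the $t$-equation
gives $t=t_0$, so $x=x_0$. If $\nu<0$, then $y=0$ and $s\ge0$. In that case $x$
lies on a short arc of the circle $y=w=0$ around the critical point $x_0$. For
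large $\Lambda$, $g_0$ is strictly convex on this arc, so again $x=x_0$.

Now repeat Step 3 of \S\ref{app:lift} with
$\max\{|\nabla_Sg_0|,-\lambda_{\min}(\nabla_S^2g_0)\}$ in place of
$|\nabla_Sg_0|$. It shows that all SONC points of $g$ lie in $\cU\cup-\cU$.
Formula \eqref{eq:chart} holds with $t^4$ in place of $t^3$ and with
$\Psi=\Lambda t^4\varrho^2$. So Step 4 applies with this change of exponent.

Consequently, the SONC points of $g$ are the points $\pm x(y)$ with
$\nabla F(y)=0$ and $\nabla^2F(y)\succeq0$, where $F$ is as in
Proposition~\ref{prop:lift}(b). Values and Hessians correspond as before. Divide
$g$ by a constant so that its norm is at most $2$. The proof of
Theorem~\ref{thm:hard}(ii) then applies to this quartic. \qed

\end{document}
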